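# Sharp Entropy Contraction for Metropolis-Adjusted Langevin Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the contraction coefficient of the Metropolis-adjusted Langevin algorithm (MALA) in KL divergence. Suppose that the potential on $\mathbb R^d$ is convex and $M$-smooth and that the step size satisfies $h\le 1/(20Md)$. Then the fraction of the KL divergence to the target that one step is guaranteed to remove is $\Theta(h/C_{\rm LS})$, where $C_{\rm LS}$ is the log-Sobolev constant of the target. This is the rate of the Langevin diffusion, and it holds with no bias term, warm start, or laziness. The same two-sided estimate holds for every smooth non-convex potential once the drift is multiplied by $1-2Mh$. Over strongly convex potentials with large condition number $\kappa$, the best worst-case rate attainable by any step size is $\Theta(1/(\kappa d))$. The proof combines a local-to-global principle for relative entropy with a hyperboundedness estimate for the accepted moves. In contrast, the nonlinear contraction profile of MALA is trivial for every $\mathsf E_\gamma$-divergence, and random-walk Metropolis has KL contraction coefficient one for every smooth target.

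## I. Introduction

The Langevin diffusion with target $\pi=e^{-U}$ reduces the KL divergence to $\pi$ at an exponential rate given by the log-Sobolev constant of $\pi$. Its Euler discretization retains this property up to an additive bias [VW19]. The standard way to remove the bias is to add a Metropolis–Hastings (MH) correction, which gives MALA [RT96]. It is natural to ask whether the corrected chain still contracts entropy, that is, whether it satisfies a strong data-processing inequality (SDPI)
$$\mathsf{KL}(\mu\mathsf K\|\pi)\le(1-\lambda)\,\mathsf{KL}(\mu\|\pi)\qquad\text{for all }\mu. \tag{1}$$

Rejections obstruct the usual proofs of such inequalities. An MH kernel has an atom at the current state, so it is not hypercontractive. Two coupled copies can also separate when only one of them accepts.

Daeijavad and Asoodeh [DA26] developed an SDPI approach to MCMC based on the hockey-stick divergences $\mathsf E_\gamma$. They obtained global contraction for projected Langevin Monte Carlo and local contraction for independent MH. For MALA and random-walk Metropolis (RWM), they proposed bounding the nonlinear profile
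$$F_{\gamma,\mathsf K}(t):=\sup\{\mathsf E_\gamma(\mu\mathsf K\|\pi):\mathsf E_\gamma(\mu\|\pi)\le t\},$$
and left this as an open direction.

We show that these profiles are trivial. Nevertheless, the KL divergence, which is an integral of hockey-stick divergences, contracts globally under MALA, and we identify the rate.

**Contributions.** Our first contribution is a local-to-global principle (Theorem 1). A reversible kernel satisfies (1) if its target satisfies a log-Sobolev inequality (LSI), its transitions from nearby points overlap, and a fixed portion of it is hyperbounded. The rest of the kernel may be singular.

Our second contribution is an SDPI for MALA at any positive level of the acceptance probability (Theorem 2). The key step is to prove that the accepted moves are hyperbounded with respect to the true target.

Our third contribution is a matching converse for each individual target. Together these give the main result, $\lambda\asymp h/C_{\rm LS}$ (Theorem 3), and a mixing bound from every starting point.

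Our fourth contribution describes the limits of entropy contraction. No step size beats the worst-case rate $1/(\kappa d)$ (Theorem 4), RWM never satisfies (1), and $F_{\gamma,\mathsf K}(t)=t$ (Proposition 5).

**Relation to prior work on MALA.** Most quantitative analyses of MALA use conductance [LS93]. For strongly convex potentials they give total-variation mixing in $\widetilde O(\kappa d)$ steps from a Gaussian start [CDWY20, LST20], and in $\widetilde O(\kappa\sqrt d)$ steps from a warm start [WSC22, CG23]. We do not improve the warm-start bound.

Spectral gaps were obtained for RWM in [ALPW24], for MALA in [LT26], and for MALA with a random step size in [Qin26]. Upper bounds on the gap appear in [LST21]. The recent preprint [Dir26] transfers Poincaré inequalities from diffusions to chains without using conductance. A spectral gap is strictly weaker than (1): RWM has a gap on these targets but does not contract entropy. To our knowledge, (1) has not appeared in the literature for MALA, even under strong convexity.

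**Table I.** Results for $M$-smooth potentials. Here $\kappa=M/m$ under $m$-strong convexity, and $\kappa=MC_{\rm LS}$ under LSI.

| Reference | Algorithm | Assumption | Guarantee |
|---|---|---|---|
| [VW19] | Unadjusted Langevin | LSI | KL contraction up to a bias |
| [ALPW24] | RWM | Strongly convex | Spectral gap $\gtrsim 1/(\kappa d)$ |
| [LST20] | MALA | Strongly convex | TV mixing in $\widetilde O(\kappa d)$, Gaussian start |
| [LT26] | MALA | Strongly convex | Spectral gap $\gtrsim 1/(\kappa^2d)$ |
| This paper | MALA | Convex, LSI | KL contraction rate $\asymp 1/(\kappa d)$ |
| This paper | Damped MALA | LSI | KL contraction rate $\asymp 1/(\kappa d)$ |

**Relation to prior work on entropy contraction.** Exact KL contraction is known for samplers built from conditional draws, including the proximal sampler [CCSW22] and the Gibbs sampler [ALZ24]. General criteria derive it from hypercontractivity of the whole kernel [AG76, Sal26] or from non-expanding couplings [CMS25]. Theorem 1 requires neither property.

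Several of our tools have precedents. Proposition 1 extends the overlap estimate for RWM in [ALPW24] to proposals with a drift. Lemma 1 regularizes a function with a pointwise gradient in the sense of Hajłasz [Haj96]. Its role is similar to that of the transfer in [Dir26], and we claim no novelty for its consequences for variances. The proof of Proposition 2 uses the duality between norm inequalities and entropy inequalities [CC09], together with a one-step analogue of the time-reversal identity of Nelson and Föllmer [Föl85].

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. A measure and its Lebesgue density share a symbol. The norm $\|\cdot\|_p$ is that of $L^p(\pi)$, and $\mathsf H$ is differential entropy. A function is $M$-smooth if its gradient is $M$-Lipschitz.

## II. Preliminaries

### A. SDPI, entropy dissipation, and LSI

For $\gamma\ge1$, let $\mathsf E_\gamma(\mu\|\pi):=\sup_A\{\mu(A)-\gamma\pi(A)\}$. For a $\pi$-reversible kernel $\mathsf K$, define the dissipation and the *entropy contraction rate* by
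$$\mathcal D(\mu):=\mathsf{KL}(\mu\|\pi)-\mathsf{KL}(\mu\mathsf K\|\pi),\qquad \lambda(\mathsf K):=\inf_{0<\mathsf{KL}(\mu\|\pi)<\infty}\frac{\mathcal D(\mu)}{\mathsf{KL}(\mu\|\pi)}.$$
Thus $\lambda(\mathsf K)$ is the best constant in (1).

Let $\varphi(s,t):=s\log(s/t)-s+t\ge0$ and $f:=d\mu/d\pi$. Then $\mathsf{KL}(\mu\|\pi)=\int\varphi(f,1)\,d\pi$, and $\mu\mathsf K$ has density $\mathsf Kf$ with respect to $\pi$. Since $t\mapsto\mathbb E\varphi(\xi,t)$ is minimized at $t=\mathbb E\xi$, reversibility gives
$$\mathcal D(\mu)=\min_{g\ge 0}\iint\varphi\big(f(x),g(y)\big)\,\pi(dx)\mathsf K(x,dy), \tag{2}$$
with the minimum attained at $g=\mathsf Kf$. We also use the Donsker–Varadhan inequality
$$\int\xi\,d\mu\le\mathsf{KL}(\mu\|\pi)+\log\int e^\xi d\pi. \tag{3}$$

The log-Sobolev constant $C_{\rm LS}\in(0,\infty]$ is the least constant such that
$$\mathrm{Ent}_\pi(w^2):=\int w^2\log\frac{w^2}{\|w\|_2^2}\,d\pi\le2C_{\rm LS}\int|\nabla w|^2d\pi$$
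for all smooth compactly supported $w$. The inequality extends to locally Lipschitz $w\in L^2(\pi)$. Equivalently, $\mathsf{KL}(\mu\|\pi)\le\frac12C_{\rm LS}\,\mathsf I(\mu\|\pi)$, where $\mathsf I(\mu\|\pi):=\int|\nabla\log f|^2d\mu$.

An $m$-strongly convex potential has $C_{\rm LS}\le1/m$ [BGL14]. An $M$-smooth potential has $C_{\rm LS}\ge\mathrm{Var}_\pi(x_1)\ge1/M$, by the Poincaré and Cramér–Rao inequalities.

### B. Metropolis-adjusted Langevin algorithms

Throughout, $\pi=e^{-U}$ is a probability density on $\mathbb R^d$ and $U$ is $M$-smooth.

**Definition 1.** Given $h>0$ and $\theta\in[0,1]$, let $\psi(x):=x-\theta h\nabla U(x)$ and $q(x,\cdot):=\mathcal N(\psi(x),2hI_d)$. Set
$$\mathsf S(x,y):=\min\Big\{q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\Big\},\qquad a(x):=\int\mathsf S(x,y)\,dy,\qquad a_*:=\inf_xa(x).$$
The associated MH kernel is $\mathsf K(x,dy):=\mathsf S(x,y)\,dy+(1-a(x))\delta_x(dy)$.

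The case $\theta=1$ is MALA, the case $\theta=0$ is RWM, and we call the intermediate cases *damped MALA*. The accepted flow $\mathsf P(x,y):=\pi(x)\mathsf S(x,y)$ is symmetric and is at most $\pi(x)q(x,y)$.

## III. From Local Overlap to Global Entropy Contraction

The result of this section applies to any reversible kernel.

**Theorem 1.** *Let $\mathsf K$ be a $\pi$-reversible kernel, with $C_{\rm LS}<\infty$. Suppose that the following hold for some $\varepsilon\in(0,1]$, $\delta>0$, $\beta\in(0,\frac12]$, and $\Delta\ge0$.*

1. *(Local overlap.) If $|x-x'|\le\delta$, then $\mathsf{TV}(\mathsf K(x,\cdot),\mathsf K(x',\cdot))\le1-\varepsilon$.*
2. *(Hyperbounded part.) There is a nonnegative kernel $\mathsf S\le\mathsf K$ with $\mathsf S(x,\mathbb R^d)\ge\varepsilon$ for all $x$, such that for $1/p=1/2+\beta$ and all $u,v\ge0$,*
$$\iint u(x)v(y)\,\pi(dx)\mathsf S(x,dy)\le e^\Delta\|u\|_p\|v\|_p. \tag{4}$$

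*Then*
$$\lambda(\mathsf K)\ge\frac{\varepsilon}{64}\left[\frac{3C_{\rm LS}}{\delta^2}+\frac{\Delta+\log(18/\varepsilon)}{\beta}\right]^{-1}.$$

*Proof sketch.* Let $T$ be the second term in the bracket, and split the entropy according to the size of $\log f$. Above level $T$, condition (4) forces most moves of $\mathsf S$ to reduce the log-likelihood ratio by a fraction $\beta$. Below level $2T$, local overlap makes $\sqrt{\mathsf Kf}$ close to a function with small gradient, to which the LSI applies. The full proof is in Appendix A.

The two terms in the bracket add. For MALA each is of order $C_{\rm LS}/h$, so a bound involving their product would lose a square.

## IV. Global SDPI for MALA

From now on, $\mathsf K$ and $\mathsf S$ are as in Definition 1. Omitted proofs are in Appendix B. We begin by verifying the two hypotheses of Theorem 1. The first holds even when most proposals are rejected.

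**Proposition 1.** *Assume $Mh\le1$ and $a_*>0$. If $|x-x'|^2\le h/(16\log(4/a_*))$, then $\mathsf{TV}(\mathsf K(x,\cdot),\mathsf K(x',\cdot))\le1-a_*/4$.*

The second hypothesis is where the Langevin drift is needed.

**Proposition 2.** *Assume $Mh\le1$, $\theta>0$, and $C_{\rm LS}<\infty$. Then (4) holds with*
$$\beta=\frac{\theta^2h}{48C_{\rm LS}},\qquad\Delta=Mhd\,(Mh+1-\theta).$$

The idea is that an accepted move must resemble a Langevin step in both directions of time. If a random pair $(X,Y)$ has this property, then the score of its smoothed midpoint is close to $-\theta\nabla U$. The LSI then prevents $X$ and $Y$ from concentrating on sets of very small measure.

**Theorem 2.** *Assume $Mh\le1$, $\theta>0$, $a_*>0$, and $C_{\rm LS}<\infty$, and let $\Delta$ be as in Proposition 2. Then*
$$\lambda(\mathsf K)\ge c\,\frac{a_*}{\Delta+\log(e/a_*)}\cdot\frac{\theta^2h}{C_{\rm LS}}.$$

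*Proof.* Apply Theorem 1 with $\varepsilon=a_*/4$ and the parameters from Propositions 1 and 2. ∎

For MALA, $\Delta\le1$ throughout the range $h\le1/(M\sqrt d)$. In that range, the dimension enters the bound only through $a_*$ and $C_{\rm LS}$. The acceptance probability has the following elementary bounds. A bound of the first type, under strong convexity and for smaller steps, appears in [LT26].

**Proposition 3.** *Assume $Mh\le1$.*

1. *If $U$ is convex and $\theta=1$, then $a_*\ge e^{-Mhd/2}$.*
2. *If $\theta\le1-2Mh$, then $a_*\ge\frac12e^{-5Mhd}$, whether or not $U$ is convex.*

The next result is the converse. It shows that the chain cannot dissipate entropy much faster than the diffusion.

**Proposition 4.** *We always have $\lambda(\mathsf K)\le a_*$. If $h\le1/(20Md)$ and $a_*>0$, then also $\lambda(\mathsf K)\le68h/(a_*C_{\rm LS})$, where $1/\infty=0$.*

We can now state the main result.

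**Theorem 3.** *Let $h\le1/(20Md)$. Assume either that $\theta=1$ and $U$ is convex, or that $\frac12\le\theta\le1-2Mh$. Then*
$$c\,\frac{h}{C_{\rm LS}}\le\lambda(\mathsf K)\le C\,\frac{h}{C_{\rm LS}}.$$
*More generally, for such $h$, any $M$-smooth $U$, and any $\theta\in(0,1]$, we have $\lambda(\mathsf K)>0$ if and only if $a_*>0$ and $C_{\rm LS}<\infty$.*

*Proof.* In the two stated cases, $a_*\ge1/3$ by Proposition 3, and $\Delta\le1$. Both assertions now follow from Theorem 2 and Proposition 4. ∎

Iterating gives mixing bounds with a step size that depends on neither the initialization nor the accuracy.

**Corollary 1.** *In either case of Theorem 3, take $h=1/(20Md)$ and suppose that $\kappa:=MC_{\rm LS}<\infty$. For every $\mu_0$, every $k\ge0$, and every $\gamma>1$,*
$$(\log\gamma)\,\mathsf E_\gamma(\mu_0\mathsf K^k\|\pi)\le\mathsf{KL}(\mu_0\mathsf K^k\|\pi)\le e^{-ck/(\kappa d)}\,\mathsf{KL}(\mu_0\|\pi).$$
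*Moreover, for every $x\in\mathbb R^d$ and $\epsilon\in(0,\frac12)$, we have $\mathsf{TV}(\mathsf K^k(x,\cdot),\pi)\le\epsilon$ whenever*
$$k\ge C\kappa d\,\log\frac{\kappa d+C_{\rm LS}|\nabla U(x)|^2}{\epsilon}.$$

### A. Optimality over all step sizes

From a warm start, MALA benefits from steps much larger than $1/(Md)$. Its worst-case contraction rate does not. Let $\lambda_*(h)$ be the infimum of $\lambda(\mathsf K)$ for MALA over all $m$-strongly convex, $M$-smooth potentials on $\mathbb R^d$.

**Theorem 4.** *There is a universal constant $\kappa_0$ such that, for $\kappa=M/m\ge\kappa_0$ and every $d\ge1$,*
$$\lambda_*(h)\ge c\,mh\,e^{-Mhd}\quad\text{for }h\le1/M,\qquad\lambda_*(h)\le C\,mh\,e^{-cMhd}\quad\text{for all }h>0.$$
*Consequently, $\sup_{h>0}\lambda_*(h)=\Theta(1/(\kappa d))$.*

### B. Where contraction fails

Theorem 3 depends on both the choice of divergence and the presence of a drift.

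**Proposition 5.**

1. *If $\theta Mh<1$, then $F_{\gamma,\mathsf K^k}(t)=t$ for all $\gamma\ge1$, $k\ge1$, and $t\in[0,1]$.*
2. *If $\theta=0$, then $\lambda(\mathsf K)=0$ for every $h>0$.*

The first part gives a negative answer to the question of [DA26] about $F_{\gamma,\mathsf K}$, for smooth targets on $\mathbb R^d$. A hockey-stick divergence charges a distant piece of mass the same amount wherever it lies, so it does not register progress toward the bulk. The KL divergence charges that mass in proportion to its energy, and MALA reduces the energy geometrically.

Finally, the damping in Theorem 3 cannot be omitted for non-convex potentials.

**Example 1.** Let $d=1$, and let $U$ be even and $C^2$ with $U'(x)=x(2+\sin(4\log x))$ for $x\ge1$. Then $U$ is $M$-smooth for some $M$, and $C_{\rm LS}<\infty$. However, MALA has $a_*=0$, and hence $\lambda(\mathsf K)=0$, for every sufficiently small $h$.

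## V. Discussion and Future Work

At step sizes of order $1/(Md)$, the Metropolis correction removes the discretization bias and preserves the entropy contraction of the diffusion up to a constant. Two mechanisms are involved. Local overlap controls moderate likelihood ratios and is also available to RWM. Hyperboundedness of the accepted moves controls large likelihood ratios and comes from the drift.

Theorem 1 does not use the Gaussian form of the proposal, so it may apply to Metropolized Hamiltonian Monte Carlo if an analogue of Proposition 2 can be proved. We also do not know whether the term $\Delta$ can be removed from Theorem 2.

## Appendix A. Proofs Omitted from Section III

### A. Two lemmas

**Lemma 1.** *Let $w:\mathbb R^d\to[0,B]$ and $s:\mathbb R^d\to[0,\infty)$ satisfy $|w(x)-w(x')|\le s(x)+s(x')$ whenever $|x-x'|\le\delta$. Then there is a Lipschitz function $z:\mathbb R^d\to[0,B]$ with $|z-w|\le s$ everywhere and $|\nabla z|\le4s/\delta$ almost everywhere.*

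*Proof.* Define
$$z_r(x):=B\wedge\inf_{|x'-x|\le r}(w+s)(x'),\qquad z:=\frac2\delta\int_0^{\delta/2}z_r\,dr.$$
The integrand is monotone in $r$. For $r\le\delta$, the hypothesis gives $w-s\le z_r\le w+s$. Hence $|z-w|\le s$.

If $t:=|x-y|\le\delta/2$, then $z_r(y)\ge z_{r+t}(x)$. Therefore
$$z(x)-z(y)\le\frac2\delta\int_0^t\big[z_r(x)-z_{r+\delta/2}(x)\big]dr\le\frac{2t}\delta\min\{B,2s(x)\}.$$
Thus $z$ is Lipschitz, and $|\nabla z(x)|\le4s(x)/\delta$ wherever $z$ is differentiable. ∎

**Lemma 2.** *Let $G(u):=\varphi(u^2,1)$ and $T\ge0$. Then $\sqrt G$ is $\sqrt{2+2T}$-Lipschitz on $[0,e^T]$. Moreover, $\varphi(s,t)\ge(\sqrt s-\sqrt t)^2$ for all $s,t\ge0$, and $\varphi(s,t)\le2(\sqrt s-\sqrt t)^2$ when $s\le t$.*

*Proof.* Put $\ell=\log u^2$. For $u\ne0,1$,
$$\big((\sqrt G)'(u)\big)^2=\frac{\ell^2}{e^{-\ell}-1+\ell}\le2+\ell_+.$$
Here we used $e^{-\ell}\ge1-\ell+\ell^2/2$ for $\ell\le0$, and $e^{-\ell}\ge(2-\ell)/(2+\ell)$ for $\ell\ge0$. This proves the Lipschitz bound. The case $T=0$ and homogeneity give the upper bound on $\varphi$. The lower bound follows from $\log(s/t)\ge2(1-\sqrt{t/s})$. ∎

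### B. Proof of Theorem 1

Fix $\mu=f\pi$ with $\mathcal H:=\mathsf{KL}(\mu\|\pi)<\infty$. Write $g:=\mathsf Kf$ and $\mathcal D:=\mathcal D(\mu)$, and set
$$T:=\frac{\Delta+\log(18/\varepsilon)}\beta,\qquad\mathcal A:=\int_{\{f>e^T\}}f\log f\,d\pi.$$
Note that $\beta T\ge2$ and $T\ge5$.

*Step 1: large likelihood ratios.* Since $\mathsf S(x,\cdot)$ has mass at least $\varepsilon$,
$$\varepsilon\mathcal A\le\iint_{\{f(x)>e^T\}}f(x)\log f(x)\,\pi(dx)\mathsf S(x,dy).$$
We split the domain of integration into two parts.

On the part where $g(y)<f(x)^{1-\beta}$, we have $\log(f(x)/g(y))\ge\beta\log f(x)\ge2$. Hence $\varphi(f(x),g(y))\ge\frac\beta2f(x)\log f(x)$. By (2), this part contributes at most $2\mathcal D/\beta$.

For the other part, let $\omega(t):=t^\beta\sqrt{\varphi(t,1)}$. Hölder's inequality gives
$$\|\omega(f)\|_p\le\|f^\beta\|_{1/\beta}\,\big\|\sqrt{\varphi(f,1)}\big\|_2=\sqrt{\mathcal H}.$$
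Likewise $\|\omega(g)\|_p\le\sqrt{\mathcal H}$, by data processing. On this part, $\log g(y)\ge\frac12\log f(x)\ge2$. Since $\varphi(t,1)\ge\frac12t\log t$ for $t\ge e^2$,
$$\omega(f(x))\,\omega(g(y))\ge\tfrac13f(x)^{(1/2+\beta)(2-\beta)}\log f(x)\ge\tfrac13e^{\beta T}f(x)\log f(x).$$
The last step uses $(1/2+\beta)(2-\beta)\ge1+\beta$. By (4), this part contributes at most $3e^{\Delta-\beta T}\mathcal H=\varepsilon\mathcal H/6$. We conclude that
$$\mathcal A\le\frac{2\mathcal D}{\varepsilon\beta}+\frac{\mathcal H}6. \tag{5}$$

The function $\Psi(t):=t(\log t-T)_+$ is convex. Jensen's inequality therefore gives
$$\int_{\{g>e^{2T}\}}g\log g\,d\pi\le2\int\Psi(g)\,d\pi\le2\int\Psi(f)\,d\pi\le2\mathcal A. \tag{6}$$

*Step 2: moderate likelihood ratios.* Let $w_0:=\sqrt f\wedge e^T$ and $w:=\sqrt g\wedge e^T$, and define $s\ge0$ by
$$s(y)^2:=\frac1\varepsilon\int\big(w_0(x)-w(y)\big)^2\,\mathsf K(y,dx).$$
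By (2), reversibility, and Lemma 2, $\|s\|_2^2\le\mathcal D/\varepsilon$.

If $|y-y'|\le\delta$, the measure $\mathsf K(y,\cdot)\wedge\mathsf K(y',\cdot)$ has mass at least $\varepsilon$. The triangle inequality in $L^2$ of this measure gives $|w(y)-w(y')|\le s(y)+s(y')$. Lemma 1 and the LSI now provide a function $z$ with values in $[0,e^T]$ such that
$$\|z-w\|_2^2\le\frac{\mathcal D}\varepsilon,\qquad\mathrm{Ent}_\pi(z^2)\le\frac{32C_{\rm LS}}{\delta^2}\cdot\frac{\mathcal D}\varepsilon.$$

We have the identity $\int G(z)\,d\pi=\mathrm{Ent}_\pi(z^2)+G(\|z\|_2)$. Apply the Lipschitz bound of Lemma 2 first to $w$ and $z$, and then to $\|z\|_2$ and $\|w\|_2$. This yields
$$\Big(\int G(w)\,d\pi\Big)^{1/2}\le\mathrm{Ent}_\pi(z^2)^{1/2}+G(\|w\|_2)^{1/2}+2\sqrt{2+2T}\,\|z-w\|_2.$$
Since $\|w\|_2\le1$, (6) gives
$$G(\|w\|_2)\le1-\|w\|_2^2=\int(g-e^{2T})_+\,d\pi\le\frac{\mathcal A}T.$$
Squaring the preceding estimate and using $T\ge3$, we obtain
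$$\int_{\{g\le e^{2T}\}}\varphi(g,1)\,d\pi\le\int G(w)\,d\pi\le\mathcal A+\frac{\mathcal D}\varepsilon\Big[\frac{96C_{\rm LS}}{\delta^2}+24(1+T)\Big]. \tag{7}$$

*Step 3: conclusion.* We have $\mathcal H=\mathcal D+\int\varphi(g,1)\,d\pi$, and $\varphi(t,1)\le t\log t$ for $t\ge1$. Combining (5), (6), and (7),
$$\mathcal H\le\frac{\mathcal H}2+\frac{\mathcal D}\varepsilon\Big[\frac{96C_{\rm LS}}{\delta^2}+25+\frac6\beta+24T\Big]\le\frac{\mathcal H}2+\frac{32\mathcal D}\varepsilon\Big[\frac{3C_{\rm LS}}{\delta^2}+T\Big].$$
Rearranging proves the theorem. ∎

## Appendix B. Proofs Omitted from Section IV

### A. Proof of Proposition 1

Assume $x\ne x'$. Put $\sigma:=\sqrt{2h}$ and $\tau:=2|x-x'|/\sigma$, so that $\tau^2\le1/(8\log(4/a_*))$. Define
$$\xi_1(y):=\log\frac{q(x',y)}{q(x,y)},\qquad\xi_2(y):=\log\frac{q(y,x')\pi(x)}{q(y,x)\pi(x')}.$$
Up to additive constants, these equal $\langle\psi(x')-\psi(x),y\rangle/\sigma^2$ and $\langle x'-x,\psi(y)\rangle/\sigma^2$. Since $\psi$ is $2$-Lipschitz, both functions are $(\tau/\sigma)$-Lipschitz.

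The mean of $\xi_1$ under $q(x,\cdot)$ is at least $-\tau^2/2$. The means of $\xi_2$ under $q(x,\cdot)$ and $q(x',\cdot)$ differ by at most $\tau^2$, and exchanging $x$ with $x'$ changes the sign of $\xi_2$. After this exchange if necessary, the mean of $\xi_2$ under $q(x,\cdot)$ is also at least $-\tau^2/2$.

Since $\log2-\tau^2/2\ge1/2$, Gaussian concentration gives
$$q\big(x,\{\xi_i<-\log2\}\big)\le e^{-1/(8\tau^2)}\le a_*/4,\qquad i=1,2.$$
Outside these two sets, $\mathsf S(x',y)\ge\frac12\mathsf S(x,y)$. Using $\mathsf S\le q$, we get
$$\int\mathsf S(x,y)\wedge\mathsf S(x',y)\,dy\ge\tfrac12\big(a(x)-a_*/2\big)\ge a_*/4.\qquad∎$$

### B. Proof of Proposition 2

*Step 1: reduction to an entropy inequality.* By monotone convergence, we may assume that $u,v$ are bounded and compactly supported, and that $N:=\iint u(x)v(y)\mathsf P(x,y)\,dx\,dy>0$. Let $(X,Y)$ have density $\Gamma:=u(x)v(y)\mathsf P(x,y)/N$, with marginals $\mu$ and $\nu$. This density is bounded and compactly supported, so all entropies below are finite. Define
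$$Z:=\frac{Y-\psi(X)}{\sqrt{2h}},\qquad Z':=\frac{X-\psi(Y)}{\sqrt{2h}},$$
$$J_+:=\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Z\mid X)\,\|\,\mathcal N(0,I_d)\big),\qquad J_-:=\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Z'\mid Y)\,\|\,\mathcal N(0,I_d)\big).$$
Set $J:=J_++J_-$ and $\mathcal H:=\mathsf{KL}(\mu\|\pi)+\mathsf{KL}(\nu\|\pi)$.

Since $\mathsf P(x,y)\le\pi(x)q(x,y)$, the chain rule gives $\mathbb E\log(\Gamma/\mathsf P)\ge\mathsf{KL}(\mu\|\pi)+J_+$. By symmetry of $\mathsf P$, the same quantity is at least $\mathsf{KL}(\nu\|\pi)+J_-$. We average these two bounds and apply (3) to $p\log u$ and $p\log v$:
$$\log N=\mathbb E\log u(X)+\mathbb E\log v(Y)-\mathbb E\log\frac\Gamma{\mathsf P}\le\log\big(\|u\|_p\|v\|_p\big)+\beta\mathcal H-\frac J2.$$
It therefore suffices to prove
$$\mathcal H\le\frac{C_{\rm LS}}{\theta^2h}\,(24J+15\Delta). \tag{8}$$

We use two consequences of (3). If a random vector $\zeta$ has KL divergence $j$ from $\mathcal N(0,I_d)$, then
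$$|\mathbb E\zeta|^2\le2j,\qquad\mathbb E|\zeta|^2\le2d+4j. \tag{9}$$
We also have $\sqrt{2h}(Z-Z')=2(Y-X)+\theta h(\nabla U(X)-\nabla U(Y))$. Since $Mh\le1$, this implies $|X-Y|\le\sqrt{2h}\,|Z-Z'|$. Hence
$$\mathbb E|X-Y|^2\le16h(d+J). \tag{10}$$

*Step 2: the score of the midpoint.* Let $\xi\sim\mathcal N(0,I_d)$ be independent of $(X,Y)$, and let $\rho$ be the density of
$$W:=\frac{X+Y}2+\sqrt{h/2}\,\xi.$$
Put $A:=(\xi+Z)/\sqrt2$ and $B:=(\xi-Z)/\sqrt2$, and define $A',B'$ in the same way from $Z'$. Then
$$W=X-\tfrac{\theta h}2\nabla U(X)+\sqrt h\,A=Y-\tfrac{\theta h}2\nabla U(Y)+\sqrt h\,A'.$$
The pair $(A,B)$ is an orthogonal transformation of $(\xi,Z)$, and $(X,A)$ generates the same $\sigma$-field as $(X,W)$. The chain rule gives the first bound below, and the second follows by symmetry:
$$\begin{aligned}\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(B\mid X,W)\,\|\,\mathcal N(0,I_d)\big)&\le J_+,\\ \mathbb E\,\mathsf{KL}\big(\mathrm{Law}(B'\mid Y,W)\,\|\,\mathcal N(0,I_d)\big)&\le J_-.\end{aligned} \tag{11}$$
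By (9) and Jensen's inequality, $\mathbb E\big|\mathbb E[B+B'\mid W]\big|^2\le4J$.

Let $\bar G:=\frac12(\nabla U(X)+\nabla U(Y))$. Then $Z+Z'=\theta\sqrt{2h}\,\bar G$, so $\sqrt2\,\xi=B+B'+\theta\sqrt h\,\bar G$. Differentiating the Gaussian convolution gives $\nabla\log\rho(W)=-\sqrt{2/h}\;\mathbb E[\xi\mid W]$. Therefore
$$\nabla\log\rho(W)+\theta\nabla U(W)=\mathbb E\Big[\theta\big(\nabla U(W)-\bar G\big)-\frac{B+B'}{\sqrt h}\,\Big|\,W\Big].$$
By smoothness and (10),
$$\mathbb E|\nabla U(W)-\bar G|^2\le M^2\big(\tfrac14\mathbb E|X-Y|^2+\tfrac12hd\big)\le5M^2h(d+J).$$
Write $I_t:=\int|\nabla\log\rho+t\nabla U|^2d\rho$. Using $Mh\le1$, we obtain
$$I_\theta\le18J/h+10M^2hd.$$

Integration by parts gives $\int\langle\nabla\rho,\nabla U\rangle\,dx\ge-Md$. Expanding the squares,
$$I_\theta-\theta^2I_1=(1-\theta^2)I_0+2\theta(1-\theta)\int\langle\nabla\rho,\nabla U\rangle\,dx\ge-2(1-\theta)Md.$$
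Since $I_1=\mathsf I(\rho\|\pi)$, the LSI yields
$$2\,\mathsf{KL}(\rho\|\pi)\le\frac{C_{\rm LS}}{\theta^2h}\,(18J+10\Delta). \tag{12}$$

*Step 3: from the midpoint to the endpoints.* Let $c_h:=\log\int e^{-|x|^2/(2h)}dx$. Nonnegativity of the KL divergence gives
$$\mathsf H(W\mid X)\le c_h+\tfrac12\mathbb E|A|^2.$$
Next, $X=\psi(Y)+\sqrt h(A'-B')$, and $A'$ is a function of $(Y,W)$. By (11),
$$\mathsf H(X\mid W)\ge\mathsf H(X\mid Y,W)\ge c_h+\tfrac12\mathbb E|B'|^2-J_-.$$
Subtracting,
$$\mathsf H(W)-\mathsf H(X)=\mathsf H(W\mid X)-\mathsf H(X\mid W)\le\tfrac12\big(\mathbb E|A|^2-\mathbb E|B'|^2\big)+J_-.$$
Add the corresponding inequality for $Y$. Since $\mathbb E|A|^2=\mathbb E|B|^2$ and $\mathbb E|A'|^2=\mathbb E|B'|^2$, the second moments cancel, leaving
$$2\mathsf H(W)-\mathsf H(X)-\mathsf H(Y)\le J.$$

For the energies, Taylor expansion at $(X+Y)/2$ and (10) give
$$\mathbb E\big[U(X)+U(Y)-2U(W)\big]\le\tfrac M4\mathbb E|X-Y|^2+\tfrac12Mhd\le5Mh(d+J).$$
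The last two displays imply
$$\mathcal H\le2\,\mathsf{KL}(\rho\|\pi)+6J+5Mhd.$$
Finally, $C_{\rm LS}/(\theta^2h)\ge1/(Mh)\ge1$, so $6J+5Mhd\le\frac{C_{\rm LS}}{\theta^2h}(6J+5\Delta)$. Together with (12), this proves (8). ∎

### C. Proof of Proposition 3

Write the proposal as $y=x+v$, where $v=-\theta h\nabla U(x)+\sqrt{2h}Z$ and $Z\sim\mathcal N(0,I_d)$. Put
$$b:=\nabla U(y)-\nabla U(x),\qquad\mathcal B:=U(x)-U(y)+\langle\nabla U(y),v\rangle.$$
Expanding the Gaussian densities shows that the log acceptance ratio is
$$R:=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}=(1-\theta)\big(U(x)-U(y)\big)+\theta\mathcal B-\theta\sqrt{h/2}\,\langle Z,b\rangle-\frac{\theta^2h}4|b|^2. \tag{13}$$
We have $a(x)=\mathbb E[1\wedge e^R]$.

For part 1, convexity and smoothness give $\mathcal B\ge|b|^2/(2M)$. Hence
$$R\ge\frac{|b|^2}{4M}-\sqrt{h/2}\,|Z||b|\ge-\frac{Mh}2|Z|^2.$$
Jensen's inequality gives $a(x)\ge e^{-Mhd/2}$.

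For part 2, smoothness gives $|b|\le M|v|$, $\mathcal B\ge-\frac M2|v|^2$, and $U(x)-U(y)\ge-\langle\nabla U(x),v\rangle-\frac M2|v|^2$. Substituting into (13),
$$R\ge-(1-\theta)\langle\nabla U(x),v\rangle-M|v|^2-\tfrac12Mh|Z|^2.$$
We have $|v|^2\le2\theta^2h^2|\nabla U(x)|^2+4h|Z|^2$. On the event $\langle\nabla U(x),Z\rangle\le0$, we also have $-\langle\nabla U(x),v\rangle\ge\theta h|\nabla U(x)|^2$. Since $1-\theta\ge2Mh$, it follows that $R\ge-5Mh|Z|^2$ on this event. The symmetry $Z\mapsto-Z$ and Jensen's inequality give $a(x)\ge\frac12e^{-5Mhd}$. ∎

### D. Proof of Proposition 4

For the first claim, let $O$ be a small ball around $x$ and take $\mu=\pi(\cdot\mid O)$. Then $\mathsf{KL}(\mu\|\pi)=\log(1/\pi(O))$. Data processing gives
$$\mathsf{KL}(\mu\mathsf K\|\pi)\ge\big(1-\sup\nolimits_Oa\big)\log\frac1{\pi(O)}-\log2.$$
The function $a$ is continuous, so shrinking $O$ gives $\lambda(\mathsf K)\le a(x)$.

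For the second claim, let $\mu=f\pi$ with $f$ the square of a smooth compactly supported function, and write $\mathsf I:=\mathsf I(\mu\|\pi)$. We will show that
$$\mathcal D(\mu)\le34h\,\mathsf I/a_*. \tag{14}$$
If $\lambda(\mathsf K)>0$, this gives $C_{\rm LS}\le68h/(a_*\lambda(\mathsf K))$, which is the claim.

*Step 1: the unadjusted step.* For $0<s\le h$, let $\psi_s$ and $q_s$ be the drift map and the proposal with step size $s$. We construct a function $g_s$ such that
$$\iint\varphi\big(f(x),g_s(y)\big)\,\pi(x)q_s(x,y)\,dx\,dy\le2s\,\mathsf I. \tag{15}$$

The map $\psi_s$ is a bijection because $Ms<1$. Fix $y$, and let $x^*:=\psi_s^{-1}(y)$ and $r:=|x-x^*|$. Then $(1-Ms)r\le|y-\psi_s(x)|\le(1+Ms)r$. Define the quadratic function
$$V_y(x):=U(x^*)+\langle\nabla U(x^*),x-x^*\rangle+(1-4Ms)\frac{r^2}{4s}.$$
Smoothness and $Ms\le1/20$ give
$$0\le U(x)+\frac{|y-\psi_s(x)|^2}{4s}-V_y(x)\le9Ms\,\frac{r^2}{4s}\le10Ms\,\frac{|y-\psi_s(x)|^2}{4s}.$$
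Let $\widetilde{\mathsf P}(x,y):=e^{-V_y(x)}\big/\int e^{-|z|^2/(4s)}dz$. It follows that $\pi(x)q_s(x,y)\le\widetilde{\mathsf P}(x,y)$ and that
$$\int\widetilde{\mathsf P}(x,y)\,dy\le(1-10Ms)^{-d/2}\,\pi(x)\le\sqrt2\,\pi(x).$$

For each $y$, the function $\widetilde{\mathsf P}(\cdot,y)$ is a multiple of a Gaussian density with covariance at most $\frac52sI_d$. Let $g_s(y)$ be the mean of $f$ under this Gaussian. The Gaussian LSI gives
$$\int\varphi\big(f(x),g_s(y)\big)\widetilde{\mathsf P}(x,y)\,dx\le\frac{5s}4\int\frac{|\nabla f(x)|^2}{f(x)}\,\widetilde{\mathsf P}(x,y)\,dx.$$
Integrating in $y$ proves (15), since $5\sqrt2/4<2$.

*Step 2: the Dirichlet form.* Let $W:=\frac12(x+y)+\sqrt{h/2}\,\xi$ with $\xi\sim\mathcal N(0,I_d)$. If $y\sim q_h(x,\cdot)$ independently of $\xi$, then $W\sim q_{h/2}(x,\cdot)$. Compare both $\sqrt{f(x)}$ and $\sqrt{f(y)}$ with $\sqrt{g_{h/2}(W)}$. The symmetry of $\mathsf P$, Lemma 2, and (15) give
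$$\iint\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2\mathsf P(x,y)\,dx\,dy\le4\iint\varphi\big(f(x),g_{h/2}(w)\big)\pi(x)q_{h/2}(x,w)\,dx\,dw\le4h\,\mathsf I. \tag{16}$$

*Step 3: the adjusted step.* Use $g:=f\vee g_h$ in (2). The function $\varphi(s,\cdot)$ is decreasing on $(0,s]$, so Lemma 2 implies
$$\varphi(s,t\vee t')\le\varphi(s,t)+2\big(\sqrt s-\sqrt{t'}\big)^2.$$
By (15) and (16), the accepted moves contribute at most $2h\mathsf I+8h\mathsf I$ to (2). The rejected moves contribute at most
$$2\int\big(\sqrt f-\sqrt{g_h}\big)^2d\pi\le\frac2{a_*}\iint\big(\sqrt{f(y)}-\sqrt{g_h(y)}\big)^2\mathsf P(x,y)\,dx\,dy\le\frac4{a_*}(4h\mathsf I+2h\mathsf I).$$
The last step inserts $\sqrt{f(x)}$ and again uses (15) and (16). Adding the two contributions proves (14). ∎

### E. Proof of Corollary 1

The KL bound follows by iterating Theorem 3. The bound on $\mathsf E_\gamma$ follows from $\varphi(t,1)\ge(t-\gamma)_+\log\gamma$.

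Now start the chain at $x$. The first acceptance occurs at a geometric time with parameter $a(x)\ge1/3$. Independently of that time, the new state has law $\nu_x:=\mathsf S(x,\cdot)/a(x)\le3q(x,\cdot)$. Hence
$$\mathsf{KL}(\nu_x\|\pi)\le\log3+3\big(\mathsf{KL}(q(x,\cdot)\|\pi)+1\big).$$
Smoothness gives $\mathsf I(q(x,\cdot)\|\pi)\le C(d/h+|\nabla U(x)|^2)$. By the LSI,
$$\mathsf{KL}(\nu_x\|\pi)\le C\big(\kappa d^2+C_{\rm LS}|\nabla U(x)|^2\big).$$
Conditioning on the first acceptance time and using Pinsker's inequality,
$$\mathsf{TV}(\mathsf K^{2k}(x,\cdot),\pi)\le(2/3)^k+\big(e^{-ck/(\kappa d)}\,\mathsf{KL}(\nu_x\|\pi)\big)^{1/2}.$$
The mixing bound follows. ∎

### F. Proof of Theorem 4

The lower bound follows from Theorem 2 and Proposition 3, since $\Delta\le Mhd$ and $C_{\rm LS}\le1/m$. We prove the upper bound. Potentials are specified up to their normalizing constants.

If $Mh>2$, take $U(x)=\frac M2|x|^2$. Then $R=\frac14hM^2(|x|^2-|y|^2)$ with $y=(1-Mh)x+\sqrt{2h}Z$. Thus $a(x)\to0$ as $|x|\to\infty$, and Proposition 4 gives $\lambda(\mathsf K)=0$.

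Assume now that $Mh\le2$. Set $\ell:=\sqrt{hd}$, $M':=M/4$, and $\epsilon:=1/240$. Choose $x_0$ with $mh|x_0|=\ell$, and let
$$U(x):=\frac m2|x|^2+V(x-x_0),\qquad V(z):=\begin{cases}\frac12M'|z|^2,&|z|\le\epsilon\ell,\\ M'\epsilon\ell\,\big(|z|-\frac12\epsilon\ell\big),&|z|>\epsilon\ell.\end{cases}$$
For $\kappa_0\ge4$, this potential is $m$-strongly convex and $M$-smooth, and $(m+M')h\le1$. Let $\mu$ be uniform on the ball of radius $\epsilon^2\ell$ around $x_0$.

*The initial divergence is large.* Since $\int\nabla U\,d\pi=0$, the mean $\bar x$ of $\pi$ satisfies $m|\bar x|\le M'\epsilon\ell\le\frac12\epsilon m|x_0|$. Talagrand's inequality for strongly log-concave measures [BGL14] gives
$$\mathsf{KL}(\mu\|\pi)\ge\frac m2|x_0-\bar x|^2\ge\frac d{4mh}. \tag{17}$$

*Acceptance is unlikely.* Let $X=x_0+\zeta\sim\mu$, let $Y=x_0+y'$ be the proposal, and put $N:=\sqrt{2/d}\,Z$. Then
$$y'=\big(1-(m+M')h\big)\zeta-mhx_0+\ell N,$$
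so $|y'/\ell-N|\le1+\epsilon^2$. The event $\{1.2\le|N|\le2\}$ has probability at least $1-2e^{-cd}$. On this event,
$$\epsilon\ell<|y'|\le4\ell,\qquad|Y-X|\le4\ell,\qquad\langle N,y'/|y'|\rangle\ge1/20.$$
In the notation of (13), we then have
$$b=m(Y-X)+M'\epsilon\ell\,\frac{y'}{|y'|}-M'\zeta,\qquad\mathcal B\le8m\ell^2+2M'\epsilon^2\ell^2.$$
Therefore
$$R\le\mathcal B-\frac\ell2\langle N,b\rangle\le\ell^2\Big(12m+3\epsilon^2M'-\frac{\epsilon M'}{40}\Big)\le-cMhd,$$
provided $\kappa_0$ is large enough. Since $Mh\le2$, the overall acceptance probability $\alpha$ satisfies $0<\alpha\le3e^{-cMhd}$.

*The dissipation is small.* Let $\nu:=\mathcal N(x_0,hI_d)$. Applying (3) to $\mu\mathsf K$ with $\xi=\log((\mu+\alpha\nu)/\pi)$ gives
$$\mathcal D(\mu)\le\alpha\log\frac e\alpha+\mathbb E\big[\Xi\,\mathbf 1_{\rm accept}\big],\qquad\Xi:=U(X)-U(Y)+\log\frac{\mu(X)}{\nu(Y)}.$$
The support of $\mu$ contains a cube of side $2\epsilon^2\sqrt h$, so $\log(\mu(X)/\nu(Y))\le Cd+|y'|^2/(2h)$. By convexity,
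$$U(X)-U(Y)\le|\nabla U(X)|\,|Y-X|\le\frac{2\ell}h|Y-X|.$$
Both $|y'|$ and $|Y-X|$ are at most $\ell(2+|N|)$. Thus $\Xi\le Cd(1+|N|^2)$, and the Cauchy–Schwarz inequality gives $\mathcal D(\mu)\le Cd\sqrt\alpha$.

Dividing by (17) yields $\lambda(\mathsf K)\le Cmh\,e^{-cMhd}$. Maximizing the two bounds of the theorem over $h$ gives its last assertion. ∎

### G. Proof of Proposition 5

For part 1, data processing gives $F_{\gamma,\mathsf K^k}(t)\le t$. For the reverse inequality, take $\mu=(1-t)\pi+t\delta_x$, so that $\mathsf E_\gamma(\mu\|\pi)=t$. For any ball $O$,
$$\mathsf E_\gamma(\mu\mathsf K^k\|\pi)\ge t\,\mathsf K^k(x,O^c)-\gamma\pi(O^c).$$
Since $\theta Mh<1$, we have $|\psi(x)|\to\infty$ as $|x|\to\infty$. Hence $\mathsf K(x,O)\to0$ for every ball, and by induction $\mathsf K^k(x,O)\to0$. Let $|x|\to\infty$, and then let $O$ increase to $\mathbb R^d$.

For part 2, take $\mu=f\pi=\mathcal N(x_0,I_d)$. Below, $C'$ denotes constants that depend only on $M$, $h$, and $d$. Smoothness gives $\mathsf{KL}(\mu\|\pi)\ge U(x_0)-C'$. Applying (3) to $\mu\mathsf K$ with $\xi=\log f$, and taking $X\sim\mu$, gives
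$$\mathcal D(\mu)\le\mathbb E\big|\log f(X)-\log f(X+\sqrt{2h}Z)\big|\le C'\big(1+|\nabla U(x_0)|\big).$$
Integrating the bound $\pi(x_0+v)\ge\exp\big(-U(x_0)-\langle\nabla U(x_0),v\rangle-\frac M2|v|^2\big)$ in $v$ shows that $|\nabla U(x_0)|^2\le2MU(x_0)+C'$. Since $\pi$ is integrable, we may choose $x_0$ with $U(x_0)\to\infty$. Then $\mathcal D(\mu)/\mathsf{KL}(\mu\|\pi)\to0$. ∎

### H. Details of Example 1

For $x\ge1$, we have $U''(x)=2+\sin(4\log x)+4\cos(4\log x)$, which is bounded. By [BG99], an even density $e^{-U}$ on $\mathbb R$ satisfies an LSI if and only if
$$\sup_{x>0}\ \pi([x,\infty))\cdot\log\frac1{\pi([x,\infty))}\cdot\int_0^xe^{U(t)}dt<\infty.$$
Since $x\le U'(x)\le3x$ for $x\ge1$, the three factors are $O(e^{-U(x)}/x)$, $O(x^2)$, and $O(e^{U(x)}/x)$ as $x\to\infty$. Hence $C_{\rm LS}<\infty$.

Choose $x_n\to\infty$ with $\cos(4\log x_n)=-1$. Then $U'(x_n)=2x_n$, and there is $c_0>0$ such that $U''\le-1$ on $[(1-c_0)x_n,(1+c_0)x_n]$ for all large $n$. Fix $h<c_0/4$ and a value of $Z$. For large $n$, the increment $v=-2hx_n+\sqrt{2h}Z$ keeps the proposal in this interval. Then (13) gives
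$$R\le-\tfrac12v^2+\sqrt{h/2}\,M|Z||v|\longrightarrow-\infty.$$
By dominated convergence, $a(x_n)\to0$. Proposition 4 then gives $\lambda(\mathsf K)=0$. ∎
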